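\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Asm}{Assumption}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\SM}{\mathcal{S}_M}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Frozen versus Trained Features in Policy Gradients\\ for Linear Quadratic Regulators with Neural Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the policy gradient landscape of the Linear Quadratic Regulator (LQR) with Gaussian noise, a fixed discount factor and a neural network policy. In every dimension, we prove an exact identity that extends gradient domination from linear to nonlinear Lipschitz policies. We then show that training the hidden layer changes the landscape in a way that width does not. Take any scalar LQR whose optimal control is stabilizing, and a ReLU network with $N$ random knots in a large interval $[-M,M]$. If the knots are frozen, then with high probability the cost has $e^{\Omega(N)}$ stabilizing local minima with excess cost $\Omega(M^2)$, although the network represents the optimal policy exactly. If the knots are trained, every stationary point in the same stability region whose knots cover the interval has excess cost $e^{-\Omega(M^2)}$. This holds at any depth and with no bound on the weights. In higher dimension, one wide and well-conditioned residual block at the input gives a similar guarantee, whatever network follows it.
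\end{abstract}

\maketitle

\section{Introduction}

Policy gradient methods with neural network policies are a standard tool for continuous control \cite{ppo}. Their theory is most complete in a setting without networks: for the Linear Quadratic Regulator (LQR) with linear policies, the cost is gradient dominated and has no spurious stationary points \cite{fazel}. Chen and Agazzi \cite{CA} asked what remains of this for nonlinear policies. Using a hand-built feature and a nearly atomic initial distribution, they produced a spurious local minimum. They proposed to avoid such minima by slowly increasing the discount factor, analyzed this method for linear combinations of fixed features, and left neural networks open.

Their example raises two questions. Do such minima also occur for ordinary networks with ordinary noise? If they do, does a network have any means of leaving them at a fixed discount factor?

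We answer both questions positively. A policy can be modified by changing the values it takes, or by moving the places where it takes them. For a slowly varying policy, a rich family of fixed features can imitate the second kind of change. For a policy with a steep transition it may be unable to, and the transition stays where it is. We show that this produces exponentially many bad minima in wide random feature models. We also show that the two kinds of change together always provide a descent direction, and that a trained first layer supplies the second kind.

\subsection{Related Works}~

For linear policies, gradient domination was proved in \cite{fazel} and later derived from convex reparametrizations \cite{mohammadi,sunfazel}. Bhandari and Russo \cite{BR} exclude spurious stationary points when the policy class is closed under policy improvement and the one-step improvement problem has none of its own. For a nonlinear policy, the one-step problem can be non-convex in the action even in the LQR.

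Results for nonlinear policies are more limited. The analysis in \cite{han} concerns nearly linear systems and is initialized at a linear controller. The closest results for trained networks are those of Rodriguez-Gil and Uribe \cite{RU1,RU2}, who prove convergence with rates for the noiseless scalar LQR and one hidden ReLU layer without biases. Such a policy has a single knot, fixed at the origin, and is described by two gains. Biases, depth, noise and higher dimension are listed as future work in \cite{RU1}. We treat all four, at the level of the landscape rather than the training dynamics.

For softmax policies, global optimality is known for wide networks both near initialization \cite{wang} and in the mean-field regime \cite{AL}. For finite decision processes, overparametrization gives connected superlevel sets \cite{zeng}. In supervised learning, a standard way to separate random features from trained networks is to show that random features cannot approximate the target \cite{YS}. In our separation the target is linear and lies in the frozen class.

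Several of our tools are borrowed. The identity rests on convexity of the cost as a function of the whole trajectory, as in Mangasarian's sufficiency theorem \cite{mangasarian}. Moving the argument of a function is the inner variation of the calculus of variations. Univariate ReLU networks are viewed as splines with adaptive knots in \cite{williams}. Our local minima are modeled on pinned fronts in bistable lattice systems \cite{keener,mackay}.

\subsection{Contributions}~

Our results hold for every discount factor in $(0,1)$.
\begin{itemize}
\item We write twice the excess cost of a stabilizing Lipschitz policy as the derivative of the cost in an explicit direction. This gives a gradient domination inequality for nonlinear policies in any dimension, with no distribution mismatch coefficient (Theorem \ref{thm:identity}).
\item We show that wide random ReLU features have exponentially many bad local minima on every scalar LQR with a stabilizing optimum. Neither the system, the features nor the initial distribution is tailored to the construction (Theorem \ref{thm:frozen}).
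\item We show that once the first-layer biases are trained, all stationary points in the same region are nearly optimal, as long as the knots leave no large gap (Theorem \ref{thm:trained}). We prove a version in arbitrary dimension for networks that begin with a residual block (Theorem \ref{thm:residual}).
\end{itemize}

\subsection{Organization}~

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} proves the identity and states the negative and positive results, which are discussed in Section \ref{sec:discussion}. The remaining proofs are in Appendices \ref{app:estimates}, \ref{app:frozen} and \ref{app:trained}.

\section{Preliminaries and Background}\label{sec:prelim}

\subsection{The Linear-Quadratic Regulator}~

A policy is a map $\pi:\Rr^n\to\Rr^m$. For $\gamma\in(0,1)$ its cost is
\begin{equation}
C(\pi)=\E\sum_{t=0}^\infty\gamma^t\big(x_t\T Qx_t+u_t\T Ru_t\big),\qquad x_{t+1}=Ax_t+Bu_t+\xi_t,\quad u_t=\pi(x_t).
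\end{equation}
Here $Q,R$ are positive definite and $(A,B)$ is controllable. The variables $x_0,\xi_0,\xi_1,\dots$ are independent nondegenerate Gaussians. The initial state has density $\rho_0$, and the $\xi_t$ are centered with common density $\varphi$.

Let $P$ be the positive definite solution of the discounted Riccati equation \cite{AM}. Put $H=R+\gamma B\T PB$ and let $K^*=-\gamma H^{-1}B\T PA$ be the optimal gain. For all $x,u$,
\begin{equation}\label{eq:square}
x\T Qx+u\T Ru+\gamma(Ax+Bu)\T P(Ax+Bu)=x\T Px+(u-K^*x)\T H(u-K^*x).
\end{equation}

\begin{Asm}
The matrix $B$ has full column rank, and $A_*=A+BK^*$ has spectral radius less than one.
\end{Asm}

This assumption is in force throughout. Its second part is automatic for $\gamma$ close to $1$. We choose coordinates in which $\norm{A_*}<1$, and fix $\lambda$ with $\max(\norm{A_*},1/2)<\lambda<1$. To a policy we associate its error and its closed loop,
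\[
e(x)=\pi(x)-K^*x,\qquad f(x)=Ax+B\pi(x)=A_*x+Be(x).
\]
The role of the set of stabilizing gains is played, for $M\ge1$, by
\begin{equation}
\SM=\big\{\pi\text{ globally Lipschitz}:\ \norm{f(x)}\le\lambda\max(\norm x,M)\text{ for all }x\big\}.
\end{equation}
This set contains the optimal policy. It places no bound on the Lipschitz constant, so the closed loop may be chaotic inside the ball of radius $M$. Summing \eqref{eq:square} along trajectories shows that the excess cost of $\pi\in\SM$ is
\begin{equation}\label{eq:J}
J(\pi):=C(\pi)-C(K^*)=\E\sum_{t=0}^\infty\gamma^t\,e(x_t)\T He(x_t).
\end{equation}

\subsubsection*{Why noise?} Noise removes two known sources of difficulty, atoms in the state distribution \cite{CA} and fractal costs \cite{fractal}, so the minima that we find are due to neither. When $n=m=1$ the model also describes, up to an additive constant in the cost, a noiseless system run with a Gaussian policy of fixed variance.

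\subsection{Policy Gradient Methods}~

Let $V(x)$ be the right side of \eqref{eq:J} with $x_0=x$, and put $\bar V=V*\varphi$. The Bellman equation is
\begin{equation}\label{eq:bellman}
V(x)=e(x)\T He(x)+\gamma\bar V(f(x)).
\end{equation}
The discounted state density and the gradient of the action value are
\[
\nu(x)=\rho_0(x)+\sum_{t\ge1}\gamma^t\,\E\,\varphi(x-f(x_{t-1})),\qquad G(x)=2He(x)+\gamma B\T\nabla\bar V(f(x)).
\]
We write $\ip G\zeta=\int G\T\zeta\,\nu\,dx$. We use the deterministic policy gradient theorem \cite{silver} in the following form, proved in Appendix \ref{app:estimates}.

\begin{Lemma}\label{lem:pg}
Let $\pi\in\SM$. Let $\pi_s$ be continuous policies such that $\sup_x\norm{\pi_s(x)-\pi(x)}/(1+\norm x)=O(|s|)$ and $(\pi_s-\pi)/s\to\zeta$ almost everywhere as $s\to0$. Then $\frac{d}{ds}C(\pi_s)|_{s=0}=\ip G\zeta$.
\end{Lemma}

We call a parameter $\theta$ \emph{stationary} if there is no direction $\vartheta$ for which $s\mapsto C(\pi_{\theta+s\vartheta})$ has a nonzero derivative at $0$. Local minima and zeros of the gradient are stationary.

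\section{Main Results}\label{sec:main}

\subsubsection*{Notation.} We write $\norm\cdot$ for Euclidean and operator norms, $D$ for the almost everywhere defined derivative, $(x)_+=\max(x,0)$, and $w(x)=M+\norm x$. The constants $c>0$ and $M_0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(A,B,Q,R,\gamma,\rho_0,\varphi,\lambda)$ unless stated otherwise. The value of $c$ may change from line to line.

\begin{Thm}[Gradient domination for nonlinear policies]\label{thm:identity}
For every $\pi\in\SM$ there is a smooth vector field $\chi$ on $\Rr^n$, with $\norm{D^j\chi}\lesssim w^{j+1}$ for $j=0,1,2$, such that
\begin{equation}\label{eq:identity}
2J(\pi)=\ip{G}{e-De\,\chi}.
\end{equation}
Moreover,
\begin{equation}\label{eq:PL}
J(\pi)\le\frac14\int G\T\big(R^{-1}+D\pi\,Q^{-1}D\pi\T\big)G\;\nu\,dx .
\end{equation}
\end{Thm}

The direction $e$ rescales the error, while $De\,\chi=\frac{d}{ds}e(x+s\chi(x))|_{s=0}$ transports it. The bounds on $\chi$ do not depend on how rough the policy is, which is what makes the identity useful for networks.

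\begin{proof}
Let $\delta_0=0$ and $\delta_{t+1}=A_*\delta_t+Be(x_t)$. This is the difference between $x_t$ and the optimal trajectory with the same initial state and noise. By Lemma \ref{lem:tails}, all moments of $x_t$ and $\delta_t$ are bounded in $t$, and $\bar V$ and $\nabla\bar V$ have quadratic growth. By \eqref{eq:bellman}, $V$ is then locally Lipschitz with a gradient of polynomial growth, and almost everywhere
\begin{equation}\label{eq:gradV}
\nabla V=De\T G+\gamma A_*\T\nabla\bar V(f).
\end{equation}
Since $x_t$ has a density, almost surely
\[
G(x_t)\T\big(e(x_t)-De(x_t)\delta_t\big)=2e(x_t)\T He(x_t)+\gamma\nabla\bar V(f(x_t))\T\delta_{t+1}-\nabla V(x_t)\T\delta_t .
\]
The pair $(x_t,\delta_{t+1})$ is independent of $\xi_t$, so the middle term on the right has the same mean as $\gamma\nabla V(x_{t+1})\T\delta_{t+1}$. After multiplying by $\gamma^t$, the last two terms telescope:
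\begin{equation}\label{eq:pathidentity}
\E\sum_{t\ge0}\gamma^tG(x_t)\T\big(e(x_t)-De(x_t)\delta_t\big)=2J(\pi).
\end{equation}
Integrating over $\xi_{t-1}$ in the $t$-th term gives \eqref{eq:identity} with
\begin{equation}\label{eq:chi}
\chi(x)=\frac1{\nu(x)}\sum_{t\ge1}\gamma^t\,\E\big[\delta_t\,\varphi(x-f(x_{t-1}))\big].
\end{equation}
The bounds on $\chi$ are proved in Lemma \ref{lem:smooth}.

For \eqref{eq:PL}, put $\upsilon_t=e(x_t)+K^*\delta_t$. Then $\delta_{t+1}=A\delta_t+B\upsilon_t$, and summing \eqref{eq:square} along $(\delta_t,\upsilon_t)$ gives
\[
\E\sum_{t\ge0}\gamma^t\big(\delta_t\T Q\delta_t+\upsilon_t\T R\upsilon_t\big)=J(\pi).
\]
Also $e(x_t)-De(x_t)\delta_t=\upsilon_t-D\pi(x_t)\delta_t$. By Cauchy--Schwarz in \eqref{eq:pathidentity}, $4J^2$ is at most $J$ times the integral in \eqref{eq:PL}.
\end{proof}

\subsection{Counterexample with Wide Random Features}~

By \eqref{eq:PL}, the only policy in $\SM$ with $G=0$ is the optimal one. One might therefore expect bad minima to disappear as a class of fixed features grows. They do not. Let $n=m=1$ and
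\begin{equation}\label{eq:shallow}
\pi_\theta(x)=\theta_{-1}+\theta_0x+\sum_{i=1}^N\theta_i\,(x-k_i)_+ .
\end{equation}
We call the $k_i$ \emph{knots}. Any ReLU neuron with nonzero input weight has this form up to a scalar factor and an affine function. For distinct fixed knots, the features are Lipschitz and linearly independent, and they span the optimal policy for every discount factor. The class thus satisfies both structural assumptions of \cite{CA}.

\begin{Thm}[Frozen knots]\label{thm:frozen}
Let $n=m=1$ and $M\ge M_0$, and let $k_1,\dots,k_N$ be independent and uniform on $[-M,M]$. There is $\alpha>0$, independent of $N$, such that the following holds with probability tending to one as $N\to\infty$. The parameter space $\Rr^{N+2}$ of \eqref{eq:shallow} contains at least $e^{\alpha N}$ disjoint compact parallelepipeds such that
\begin{enumerate}
\item every $\theta$ in them satisfies $\pi_\theta\in\SM$ and $J(\pi_\theta)\ge cM^2$;
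\item on each of them, the cost attains its minimum only in the interior.
\end{enumerate}
In particular, each contains a local minimum, and an open set of initial conditions from which no continuous descent path can leave it.
\end{Thm}

These policies steer almost every state to a small window $I$ far from the origin, and behave sensibly only inside $I$. The window is then the cheapest place nearby, so steering to it is locally optimal. The proof, given in Appendix \ref{app:frozen}, has three steps.
\begin{enumerate}
\item We place the transitions between the two behaviors in unusually short gaps between knots. There are exponentially many ways to do so.
\item We estimate the value function of all policies near such a pattern, and find that both behaviors lie in wells of the action value.
\item We show that at each knot the restoring force of the well exceeds the force exerted by a short gap.
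\end{enumerate}

\subsection{Optimality Results}~

We now train the knots, and allow any number of further layers. Let
\begin{equation}\label{eq:deep}
(z^0(x),z^1(x))=\theta_{-1}+\theta_0x+\sum_{i=1}^N\theta_i(x-k_i)_+\in\Rr\times\Rr^p,\qquad \pi(x)=z^0(x)+\beta\,\Psi(z^1(x)).
\end{equation}
Here $\theta_i\in\Rr^{1+p}$, $\beta\in\Rr$, and $\Psi:\Rr^p\to\Rr$ is an arbitrary Lipschitz function, such as a deep ReLU network. The case $p=0$, $\Psi=0$ is \eqref{eq:shallow}. Training the parameters of $\Psi$ as well can only reduce the set of stationary points.

\begin{Thm}[Trained knots]\label{thm:trained}
Let $n=m=1$ and $M\ge M_0$. Suppose that the network \eqref{eq:deep} is stationary with respect to $(\theta,k,\beta)$, that $\pi\in\SM$, and that every subinterval of $[-M,M]$ of length $M^{-7}$ contains a knot. Then
\[
J(\pi)\le e^{-cM^2}.
\]
\end{Thm}

The condition on the knots asks for a width polynomial in $M$. It does not require their outgoing weights to be nonzero, and random knots satisfy it with probability tending to one. Combining the two theorems gives the separation.

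\begin{Cor}
For $M\ge M_0$ and with probability tending to one, none of the local minima in Theorem \ref{thm:frozen} is stationary once the knots are included among the parameters.
\end{Cor}

Theorem \ref{thm:trained} follows from \eqref{eq:identity} and two observations.
\begin{enumerate}
\item By moving its knots, the network can realize the direction $De\,\hat\chi$ exactly, where $\hat\chi$ is the piecewise linear interpolant of $\chi$.
\item In the remainder $\ip{G}{De\,(\chi-\hat\chi)}$ the factor $De$ may be huge. However, \eqref{eq:gradV} replaces $De\T G$ by $\nabla V$ and a bounded term, and an integration by parts then removes all derivatives of the policy.
\end{enumerate}

The second observation holds in any dimension, and a residual block can take the place of the knots. Let $\omega_1,\omega_2,\dots$ be independent standard Gaussian vectors in $\Rr^n$, and put $F_N(x)=(\cos\omega_i\T x,\sin\omega_i\T x)_{i\le N}$. For an arbitrary Lipschitz $\Psi:\Rr^n\to\Rr^m$, consider
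\begin{equation}\label{eq:residual}
z=\Phi(x)=x+UF_N(x),\qquad \pi(x)=Kz+WF_N(z)+\beta\,\Psi(z).
\end{equation}
We call the first block \emph{$\Lambda$-regular} if $(D\Phi)^{-1}$ and the derivatives of $\Phi-\mathrm{id}$ of orders $0$ to $3$ are bounded in norm by $\Lambda$.

\begin{Thm}[Arbitrary dimension]\label{thm:residual}
Fix $M,\Lambda\ge1$ and $\epsilon>0$. Almost surely there is $N_0$ with the following property. For all $N\ge N_0$ and all $\Psi$, if the network \eqref{eq:residual} is stationary with respect to $(U,K,W,\beta)$, has a $\Lambda$-regular first block and lies in $\SM$, then $J(\pi)\le\epsilon$.
\end{Thm}

The width $N_0$ does not depend on the size, depth or Lipschitz constant of the rest of the network.

\section{Discussion and Conclusion}\label{sec:discussion}

The local minima found in \cite{CA} are not peculiar to that example. For scalar systems they are typical of wide ReLU feature classes, they survive Gaussian noise, and their number grows exponentially with the width. At $\gamma=0$ the cost of \eqref{eq:shallow} is a convex quadratic in $\theta$, so they are created entirely by the dynamics. The homotopy of \cite{CA} is designed to stay away from such minima. A trained first layer deals with them differently, by providing a direction in which to leave.

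\subsubsection*{Limitations.} Theorems \ref{thm:trained} and \ref{thm:residual} describe stationary points of the exact cost. We do not prove that gradient descent remains in $\SM$, keeps its knots spread out or keeps its first block regular. Theorem \ref{thm:frozen} is scalar, its constant $M_0$ is large, and it does not estimate the probability that a random initialization is trapped.

Some randomness in the state is needed for a benign landscape. Take $x_{t+1}=u_t$ and $x_0=1$, so that the excess cost is proportional to $\sum_t\gamma^tu_t^2$. This sum equals $1/(1-\gamma)$ whenever $\pi(1)=1$. It equals $q^2$ if $\pi(1)=q$ and $\pi(q)=\pi(0)=0$. For $1<q<(1-\gamma)^{-1/2}$, no continuous descent path leads from the latter policy to the optimum, in any parametrization.

\subsubsection*{Future Work.} The main open problem is to turn \eqref{eq:identity} into a convergence rate for training. We also do not know whether Theorem \ref{thm:trained} holds for a plain ReLU first layer when $n\ge2$, where the knots become hyperplanes that can move but cannot bend.

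\appendix

\section{Estimates on the Stability Region}\label{app:estimates}

Throughout this appendix $\pi\in\SM$, and $\delta_t$ is defined as in the proof of Theorem \ref{thm:identity}. No constant depends on the Lipschitz constant of $\pi$.

\begin{Lemma}\label{lem:tails}
There are random variables $Z_t\ge0$ with $\Pp(Z_t>r)\le2e^{-cr^2}$ such that
\[
\norm{x_t}\le\lambda M+Z_t,\qquad \norm{\delta_t}+\norm{f(x_{t-1})}\lesssim M+Z_t .
\]
For each fixed $j\ge0$,
\begin{equation}\label{eq:tail}
\int_{\norm x>r}w^j\,\nu\,dx\lesssim e^{-cr^2}\qquad\text{for }r\ge\tfrac{1+\lambda}2M,
\end{equation}
and $V$, $\norm{D^j\bar V}$ and $\norm G$ are all $\lesssim w^2$. The constants may depend on $j$.
\end{Lemma}

\begin{proof}
Put $y_t=(\norm{x_t}-\lambda M)_+$. Then $\norm{f(x_t)}\le\lambda(M+y_t)$ and $\norm{Be(x_t)}\le2(M+y_t)$, so
\[
y_{t+1}\le\lambda y_t+\norm{\xi_t},\qquad \norm{\delta_{t+1}}\le\lambda\norm{\delta_t}+2(M+y_t).
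\]
By the triangle inequality, the sub-Gaussian norms of $y_t$ and of $Z_t=\sum_{s\le t}\lambda^{t-s}y_s$ are bounded by a constant. This proves the first claim. For $r$ as in \eqref{eq:tail}, $\norm{x_t}>r$ forces $Z_t\ge\frac{1-\lambda}{1+\lambda}r$, which gives \eqref{eq:tail}.

Since $B$ is injective, $\norm e\lesssim w$. The recursion for $y_t$ started from $x_0=x$ then gives $V\lesssim w^2$. The other bounds follow from $D^j\bar V=V*D^j\varphi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pg}]
For small $s$, the closed loop of $\pi_s$ is bounded in norm by $\frac{1+\lambda}2\norm x+M$. Its states thus have all moments bounded uniformly in $t$ and $s$, and \eqref{eq:J} holds for $\pi_s$. Let $\nu_s$ be its discounted density, and put
\[
\mathcal Q(x,u)=(u-K^*x)\T H(u-K^*x)+\gamma\bar V(Ax+Bu).
\]
Telescoping $V$ along the trajectories of $\pi_s$ gives
\begin{equation}\label{eq:pdl}
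J(\pi_s)-J(\pi)=\int\big[\mathcal Q(x,\pi_s(x))-\mathcal Q(x,\pi(x))\big]\nu_s(x)\,dx .
\end{equation}
Divided by $s$, the bracket is bounded by a fixed polynomial in $\norm x$ and tends to $G\T\zeta$ almost everywhere. For fixed noise, each state converges as $s\to0$, so $\nu_s\to\nu$ pointwise. By Scheff\'e's lemma and the moment bounds, the convergence holds in $L^1$ with any polynomial weight. The claim follows.
\end{proof}

Formula \eqref{eq:pdl} also shows that $J$ is continuous on $\SM$ for the norm $\sup_x\norm{\pi(x)}/(1+\norm x)$.

\begin{Lemma}\label{lem:smooth}
For $j=0,1,2$ we have $\norm{D^j\nu}\lesssim w^j\nu$, and the field \eqref{eq:chi} satisfies $\norm{D^j\chi}\lesssim w^{j+1}$.
\end{Lemma}

\begin{proof}
We may differentiate $\nu$ and $\nu\chi$ under the sum and the expectation, because $\varphi$ has bounded derivatives. Fix $x$, and split the $t$-th expectation according to whether
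\[
\norm{\delta_t}+\norm{f(x_{t-1})}\le\Gamma w(x),
\]
where $\Gamma$ is a large constant. On this event we use $\norm{D^j\varphi(z)}\lesssim(1+\norm z)^j\varphi(z)$. The total contribution is $\lesssim w^j\nu$ for $D^j\nu$, and $\lesssim w^{j+1}\nu$ for $D^j(\nu\chi)$.

By Lemma \ref{lem:tails}, the complementary events contribute $\lesssim w\,e^{-c\Gamma^2w^2}$. Since $\rho_0$ is a nondegenerate Gaussian, this is $\lesssim\rho_0\le\nu$ when $\Gamma$ is large enough. Finally, $\norm{D^j\rho_0}\lesssim w^j\rho_0$. The bounds on $\chi=(\nu\chi)/\nu$ follow from the quotient rule.
\end{proof}

For a vector field $r$, write $|r|_1(x)=\norm{r(x)}+\norm{Dr(x)}$.

\begin{Lemma}\label{lem:parts}
Let $Y=wV+\norm{\nabla\bar V(f)}$. If $r$ is locally Lipschitz and $|r|_1$ has polynomial growth, then
\[
|\ip{G}{De\,r}|\lesssim\int Y\,|r|_1\,\nu\,dx .
\]
Moreover, $Y\lesssim w^3$ and $\int Y\nu\,dx\lesssim M^3J(\pi)+e^{-cM^2}$.
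\end{Lemma}

\begin{proof}
By \eqref{eq:gradV} and integration by parts,
\[
\ip G{De\,r}=-\int V\operatorname{div}(\nu r)\,dx-\gamma\int\nabla\bar V(f)\T A_*r\,\nu\,dx .
\]
There is no boundary term, since $\nu$ and $\nabla\nu$ integrate all polynomials. The first claim follows from $\norm{\nabla\nu}\lesssim w\nu$, and $Y\lesssim w^3$ follows from Lemma \ref{lem:tails}.

For the last claim, note that $\E\,e(x_t)\T He(x_t)\lesssim M^2$. Splitting the following sum at $t=M^2$ gives
\[
\int V\nu\,dx=\sum_{t\ge0}(t+1)\gamma^t\,\E\,e(x_t)\T He(x_t)\lesssim M^2J(\pi)+e^{-cM^2}.
\]
By \eqref{eq:tail}, $\int wV\nu\lesssim M\int V\nu+e^{-cM^2}$. Since $\norm{\nabla\varphi(z)}\lesssim\norm z\varphi(z)$, splitting at $\norm{\xi_t}=M$ gives
\[
\int\norm{\nabla\bar V(f)}\,\nu\,dx\lesssim\sum_{t\ge0}\gamma^t\,\E\big[\norm{\xi_t}V(x_{t+1})\big]\lesssim M\int V\nu\,dx+e^{-cM^2}.\qedhere
\]
\end{proof}

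\section{Proofs for the Counterexample}\label{app:frozen}

We define a family of boxes in parameter space, estimate the gradient on each box in Lemma \ref{lem:force}, and show in Lemma \ref{lem:faces} that no minimizer lies on a face.

\subsubsection*{Notation} Rescale the state so that the noise has variance one, and order the knots increasingly. The intervals $[k_i,k_{i+1}]$ are called \emph{cells}, and $h$ is the largest cell length. As $\theta$ varies, the closed loop $f$ ranges over all continuous piecewise affine functions with these knots. We use as coordinates the values $v_i=f(k_i)$ and the slopes $s_-,s_+$ on the two outer half-lines. They depend on $\theta$ through an affine bijection.

Put $\kappa=A_*\in(-1,1)$. After multiplying $J$ and $V$ by the constant $B^2/H$, we have $V(x)=(f(x)-\kappa x)^2+\gamma\bar V(f(x))$. By Lemma \ref{lem:pg}, the derivative of $J$ along a perturbation $\zeta$ of $f$ is
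\begin{equation}\label{eq:dJ}
dJ[\zeta]=\int g(x,f(x))\,\zeta(x)\,\nu(x)\,dx,\qquad g(x,y)=2(y-\kappa x)+\gamma\bar V'(y).
\end{equation}
Let $L=M/2$, which we take to be large, and set
\[
I=[L-1,L+1],\qquad \bar y=\frac{\kappa(1+\gamma)}{1+\gamma\kappa^2}\,L,\qquad \eta=L^{-0.8},\qquad X=L^{1.1},\qquad s_0=L^{-1.95}.
\]
Since $1+\gamma\kappa^2-|\kappa|(1+\gamma)=(1-|\kappa|)(1-\gamma|\kappa|)>0$, we have $L-|\bar y|\asymp L$. Let $I_-$ and $I_+$ be the subintervals of length $L^{-2}$ at the left and right ends of $I$. We assume $k_1<0$ and $k_N>L+1$.

Call a cell \emph{short} if it lies between two other cells and its length is at most $L^{-3}$ times the length of each. Short cells are never adjacent. A \emph{pattern} is a choice of an odd number of short cells in $I_-$ and of one short cell in $I_+$. The chosen cells are called \emph{fronts}. A knot is \emph{high} if an even number of fronts lie to its left, and \emph{low} otherwise. The box $\mathcal B$ of the pattern is
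\[
|v_i-L|\le\eta\ \text{ at high knots},\qquad |v_i-\bar y|\le\sqrt L\ \text{ at low knots},\qquad |s_\pm|\le s_0 .
\]
Note that $s_0X\le\eta/2$. Hence every $f\in\mathcal B$ satisfies
\begin{equation}\label{eq:shape}
\begin{aligned}
|f(x)-L|&\le2\eta&&\text{for }x\in[-X,X]\setminus I,\\
|f(x)-\bar y|&\le\sqrt L&&\text{for }x\in I\setminus(I_-\cup I_+),\\
|f(x)|&\le L+\eta+s_0|x|&&\text{for all }x.
\end{aligned}
\end{equation}
As $\lambda>1/2$, the last line shows that the policy lies in $\SM$, so Appendix \ref{app:estimates} applies.

\begin{Lemma}\label{lem:force}
There is $\mu\asymp L^2$ such that, uniformly over all patterns and all $f\in\mathcal B$:
\begin{enumerate}
\item if $|x|\le X$ and $|y-L|\le2\eta$, then $g(x,y)=\mu(y-L)+O(L^{1.1})$ and $\partial_yg(x,y)\ge\mu/2$;
\item if $x\in I$ and $|y-\bar y|\le\sqrt L$, then $g(x,y)=2(1+\gamma\kappa^2)(y-\bar y)+O(L^{0.4})$.
\end{enumerate}
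\end{Lemma}

\begin{proof}
Put $a(x)=(L-\kappa x)^2$ and $q_x(y)=(y-\kappa x)^2+\gamma a(y)$. The quadratic $q_L$ has leading coefficient $1+\gamma\kappa^2$ and is minimized at $\bar y$. Let $p=\mathbf 1_I*\varphi$, so that $p'(L)=0$ and $p''(L)=-2\varphi(1)$. We approximate $V$ by
\[
U=a+b-\Delta\mathbf 1_I,\qquad \Delta=\frac{q_L(L)-q_L(\bar y)}{1+\gamma p(L)}\asymp L^2 .
\]
Here $\bar U=U*\varphi=a+\kappa^2+b-\Delta p$, and the constant $b=O(L^2)$ is chosen so that $b=\gamma\bar U(L)$. The Bellman residual of $U$ is
\begin{align*}
\mathcal R(x)&=(f(x)-\kappa x)^2+\gamma\bar U(f(x))-U(x)\\
&=q_x(f(x))-q_x(L)-\gamma\Delta\big(p(f(x))-p(L)\big)+\Delta\mathbf 1_I(x).
\end{align*}

We bound $\mathcal R$ using \eqref{eq:shape}. On $[-X,X]\setminus I$ it is $O(X\eta+L^2\eta^2)=O(L)$. On $I\setminus(I_-\cup I_+)$ we have $p(f(x))\lesssim e^{-cL^2}$ and
\[
q_x(f(x))-q_x(L)=q_L(f(x))-q_L(L)-2\kappa(x-L)(f(x)-L)=q_L(\bar y)-q_L(L)+O(L).
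\]
So $\mathcal R=O(L)$ there too, by the choice of $\Delta$. Everywhere, $\mathcal R=O(L^2+x^2)$. Altogether,
\begin{equation}\label{eq:res}
|\mathcal R(x)|\lesssim L+L^2\,\mathbf 1_{I_-\cup I_+}(x)+x^2\,\mathbf 1_{|x|>X}.
\end{equation}

Iterating the Bellman equation gives
\[
V(x)-U(x)=\mathcal R(x)+\sum_{t\ge1}\gamma^t\,\E[\mathcal R(x_t)\mid x_0=x].
\]
Suppose $|x|\le X$. For $t\ge1$ the state $x_t$ has density at most one, so it lies in $I_-\cup I_+$ with probability at most $2L^{-2}$. Since $|f(x)|\le\lambda M$, the recursion in Lemma \ref{lem:tails} shows that $(|x_t|-\lambda M)_+$ is uniformly sub-Gaussian. The sum is therefore $O(L)$. For $|x|>X$, both $V$ and $U$ are $O(x^2)$. Thus $V-U$ also obeys the bound \eqref{eq:res}. Convolving with $\varphi'$ and $\varphi''$, we obtain for $|y-L|\le2\eta$
\[
\bar V'(y)=-\Delta p'(y)+O(L)=2\varphi(1)\Delta\,(y-L)+O(L),\qquad \bar V''(y)=-\Delta p''(y)+O(L).
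\]
This proves (1) with $\mu=2\gamma\varphi(1)\Delta$.

It also shows that $|\bar V'|\lesssim L^{1.2}$ on $[L-2\eta,L+2\eta]$. We return to the Bellman equation with this bound. For $x\in[-X,X]\setminus I$,
\[
V(x)-a(x)-\gamma\bar V(L)=O(X\eta+L^{1.2}\eta)=O(L^{0.4}).
\]
For all other $x$ the left side is $O(L^2+x^2)$. If $|y-\bar y|\le\sqrt L$, those other $x$ are at distance at least $cL$ from $y$. Convolving with $\varphi'$ therefore gives $\bar V'(y)=a'(y)+O(L^{0.4})$. For $x\in I$ this means $g(x,y)=q_L'(y)+O(L^{0.4})$, which is (2).
\end{proof}

\begin{Lemma}\label{lem:faces}
If $L$ is large, and $h$ is small enough in terms of $L$, then every minimizer of $J$ on $\mathcal B$ lies in the interior of $\mathcal B$.
\end{Lemma}

\begin{proof}
Let $f$ be a minimizer. By Lemma \ref{lem:smooth} we may take $h$ so small that $\nu$ varies by at most one percent on each cell. By Lemma \ref{lem:tails}, $|g(x,f(x))|\lesssim w^2$. Moreover,
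\begin{equation}\label{eq:far}
\int_{|x|>X}w^3\nu\,dx\lesssim e^{-cL^{2.2}},\qquad\text{whereas}\qquad \nu(x)\ge\rho_0(x)\ge e^{-O(L^2)}\ \text{ for }|x|\le M+1 .
\end{equation}

\emph{Values.} Suppose that $v_i$ is at the upper end of its range. The lower end is treated by reversing signs. Let $\zeta=\partial f/\partial v_i$ be the hat function at $k_i$, which equals one on the adjacent half-line if $i\in\{1,N\}$. We show that $dJ[\zeta]>0$, which contradicts minimality.

Consider an adjacent cell of length $\ell$ that is not a front. Its two knots have the same type, so the values there have a common range $[y_0-r,y_0+r]$. Parametrize the cell by $\tau\in[0,1]$, starting from $k_i$. Then $\zeta=1-\tau$ and $f-y_0\ge r(1-2\tau)$. By Lemma \ref{lem:force},
\[
g(x,f(x))\ge S\big(1-2\tau-O(L^{-0.1})\big),
\]
where $S=\mu\eta\asymp L^{1.2}$ for high knots and $S=2(1+\gamma\kappa^2)\sqrt L$ for low knots. Since $\int_0^1(1-\tau)(1-2\tau)\,d\tau=1/6$, this cell contributes at least $S\ell\nu(k_i)/7\ge\ell\nu(k_i)$ to \eqref{eq:dJ}.

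Every knot has such a cell on at least one side. If there is a front on the other side, its length is at most $L^{-3}\ell$, and it contributes only $O(L^{-1}\ell\nu(k_i))$. If there is a half-line on the other side, then $f-L\ge\eta/2$ on its intersection with $[-X,X]$. Hence $g(x,f(x))\ge1$ there, and the half-line contributes a positive amount by \eqref{eq:far}. In all cases $dJ[\zeta]>0$. So every $v_i$ is in the interior of its range.

\emph{Slopes.} Suppose that $s_+=s_0$. By Lemma \ref{lem:force}(1), the function $x\mapsto g(x,f(x))$ has derivative at least $\mu s_0/2-2\ge1$ on $[k_N,X]$. Let $\hat x$ minimize its absolute value on this interval. Then
\[
g(x,f(x))\,(x-\hat x)\ge(x-\hat x)^2\qquad\text{for }x\in[k_N,X].
\]
Let $\zeta$ equal $x-\hat x$ on $[k_N,\infty)$, vanish on $(-\infty,k_{N-1}]$, and be affine in between. In \eqref{eq:dJ}, the interval $[k_N,X]$ contributes at least $\frac1{12}\min_{[M,M+1]}\rho_0$. By \eqref{eq:far}, the contribution of $(X,\infty)$ is negligible in comparison. The last cell contributes $O(hL^2X)$. Thus $dJ[\zeta]>0$ for small $h$.

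Since $v_N$ is interior, the direction $-\zeta$ points into $\mathcal B$, a contradiction. If $s_+=-s_0$, the same argument gives $dJ[\zeta]<0$, and $\zeta$ points into $\mathcal B$. The left half-line is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frozen}]
The ordered knots have the law of $k_i=-M+2M\sum_{j<i}E_j/\sum_{j=0}^NE_j$, where $E_0,\dots,E_N$ are independent standard exponential variables. So $h\to0$ and $\max_i|k_i+M-2Mi/N|\to0$ in probability.

The $i$-th cell is short exactly when $E_i\le L^{-3}\min(E_{i-1},E_{i+1})$. For $i$ divisible by three, these events are independent and have a fixed positive probability. By the law of large numbers, there is $\alpha'>0$ such that, with probability tending to one, each of $I_-$ and $I_+$ contains at least $\alpha'N$ short cells. There are then at least $2^{\alpha'N-1}$ patterns. Two different patterns give different types to some knot, so their boxes are disjoint.

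On each box $J$ is continuous, so it attains its minimum, and Lemma \ref{lem:faces} gives (2). We have seen that the policies lie in $\SM$. Finally, the term $t=0$ of \eqref{eq:J} and \eqref{eq:shape} give
\[
J\ge(L-2)^2\int_{-1}^1\rho_0\,dx\ge cM^2 .\qedhere
\]
\end{proof}

\section{Proofs of the Optimality Results}\label{app:trained}

Call $\zeta$ \emph{attainable} if some line through the current parameter produces policies that satisfy the hypotheses of Lemma \ref{lem:pg} with this $\zeta$. At a stationary point, $\ip G\zeta=0$ for every attainable $\zeta$. For the networks \eqref{eq:deep} and \eqref{eq:residual}, the growth hypothesis of Lemma \ref{lem:pg} holds along every line, so only the almost everywhere limit needs to be checked.

\begin{proof}[Proof of Theorem \ref{thm:trained}]
Let $\hat\chi$ interpolate $\chi$ linearly between the knots lying in $[-M,M]$, and let it be constant beyond the outermost of these. It is a linear combination of $1$ and the functions $(x-k_i)_+$.

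Varying $z^0$ shows that $\hat\chi$ is attainable. The error $e$ is attainable too: vary $z^0$ in the direction $z^0-K^*x$ and $\beta$ in the direction $\beta$.

We claim that $\pi'\hat\chi$ is attainable. Write $z=(z^0,z^1)$. Away from the knots,
\[
z'(x)\hat\chi(x)=\sum_{i=1}^N\theta_i\,\hat\chi(k_i)\,\mathbf 1_{x>k_i}+\Big[\theta_0\,\hat\chi(x)+\sum_{i=1}^N\theta_i\big(\hat\chi(x)-\hat\chi(k_i)\big)\mathbf 1_{x>k_i}\Big].
\]
The first sum is the variation of $z$ when each knot $k_i$ moves with velocity $-\hat\chi(k_i)$. The bracket is continuous and piecewise affine with breakpoints among the knots, so it is produced by a variation of $\theta$. Along the line combining these variations, for every $x$ that is not a knot,
\[
z_s(x)=z(x)+s\,z'(x)\hat\chi(x)+o(s)=z(x+s\hat\chi(x))+o(s).
\]
Since $\Psi$ is Lipschitz, $\pi_s(x)=\pi(x+s\hat\chi(x))+o(s)$. As $\pi$ is differentiable almost everywhere, the claim follows.

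Since $e'\hat\chi=\pi'\hat\chi-K^*\hat\chi$, stationarity gives $\ip Ge=\ip G{e'\hat\chi}=0$. With $r=\chi-\hat\chi$, the identity \eqref{eq:identity} becomes
\[
2J(\pi)=-\ip G{e'r}.
\]
On $[-M+1,M-1]$ the interpolation nodes are at most $M^{-7}$ apart, and $|\chi''|\lesssim M^3$ on $[-M,M]$. Hence $|r|_1\lesssim M^{-4}$ on $[-M+1,M-1]$. Everywhere, $|r|_1\lesssim w^2$. Lemma \ref{lem:parts} and \eqref{eq:tail} now give
\[
J(\pi)\lesssim M^{-4}\big(M^3J(\pi)+e^{-cM^2}\big)+\int_{|x|>M-1}w^5\nu\,dx\lesssim M^{-1}J(\pi)+e^{-cM^2}.
\]
For $M\ge M_0$ the first term is absorbed on the left. Decreasing $c$ removes the implicit constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:residual}]
In this proof, constants may also depend on $M$ and $\Lambda$. By Hadamard's theorem, a $\Lambda$-regular $\Phi$ is a diffeomorphism of $\Rr^n$. The first two derivatives of its inverse are bounded by a constant.

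Let $\mathcal T_N$ denote the vector-valued functions whose components are linear combinations of the entries of $F_N$. Scaling $(K,W,\beta)$ shows that $\pi$ is attainable. Varying $W$ shows that $h_1\circ\Phi$ is attainable for $\Rr^m$-valued $h_1\in\mathcal T_N$. Varying $U$ produces the policies $(\pi\circ\Phi^{-1})(\Phi+sh_2)$, so $D\pi\,(D\Phi)^{-1}h_2$ is attainable for $\Rr^n$-valued $h_2\in\mathcal T_N$.

Since $e-De\,\chi=\pi+K^*(\chi-x)-D\pi\,\chi$, stationarity and \eqref{eq:identity} give
\[
2J(\pi)=\ip G{r_1}-\ip G{D\pi\,r_2},\qquad r_1=K^*(\chi-x)-h_1\circ\Phi,\quad r_2=\chi-(D\Phi)^{-1}h_2 .
\]
Using $\norm G\lesssim w^2$, $D\pi=De+K^*$ and Lemma \ref{lem:parts}, we obtain
\begin{equation}\label{eq:approx}
J(\pi)\lesssim\int w^3\big(\norm{r_1}+|r_2|_1\big)\nu\,dx\qquad\text{for all }h_1,h_2\in\mathcal T_N .
\end{equation}

It remains to choose $h_1$ and $h_2$. For $T\ge M$, let $\psi$ be a smooth cutoff that equals one on $\{\norm x\le T\}$, vanishes outside $\{\norm x\le T+1\}$, and has first two derivatives bounded by a constant. Put
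\[
g_1=\big(\psi\,K^*(\chi-x)\big)\circ\Phi^{-1},\qquad g_2=\psi\,D\Phi\,\chi,\qquad \norm g_*=\sup_x\frac{|g|_1(x)}{1+\norm x}.
\]
By \eqref{eq:approx}, \eqref{eq:tail} and the bounds on $\chi$ and $\Phi$,
\[
J(\pi)\lesssim e^{-cT^2}+\norm{g_1-h_1}_*+\norm{g_2-h_2}_* .
\]
Fix $T$ so that the first term contributes at most $\epsilon/2$.

The functions $g_1,g_2$ are supported in a fixed ball and bounded in $C^2$ by a fixed constant. By the Arzel\`a--Ascoli theorem they lie in $\norm\cdot_*$-compact sets of compactly supported $C^1$ functions, and these sets do not depend on $N$ or on the network. The spaces $\mathcal T_N$ increase with $N$. It therefore suffices to show that the $\norm\cdot_*$-closure of $\bigcup_N\mathcal T_N$ contains every compactly supported $C^1$ function $g$, for then the approximation is uniform on compact sets.

By mollification we may take $g$ smooth. The map $\omega\mapsto e^{i\omega\T x}$ is continuous for $\norm\cdot_*$, with norm at most $1+\norm\omega$. Hence the Fourier inversion integral $g=\int\hat g(\omega)e^{i\omega\T x}\,d\omega$ converges in this norm. Almost surely the $\omega_i$ are dense in $\Rr^n$, and then the real part of the integrand lies in the closure of $\bigcup_N\mathcal T_N$ for every $\omega$. So does $g$, which completes the proof.
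\end{proof}

\end{document}
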